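# Distributed stochastic projection-free optimization with duplicated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the communication cost of constrained finite-sum optimization changes when each sample is stored by two agents instead of one. Let $N$ smooth losses be spread over agents that hold at most $n$ each. If the data are partitioned, reaching a Frank-Wolfe gap $\epsilon$ on a non-convex problem takes at least order $\sqrt{N/n}\,\epsilon^{-2}$ messages on every network. We show that a second copy lowers the cost to $\mathcal O((1+\sqrt N/n)\epsilon^{-2})$ on networks of bounded diameter. When $n\ge\sqrt N$, the proposed algorithm contacts three agents per iteration, whatever the size of the network. It keeps the convex and non-convex rates of the exact Frank-Wolfe method and evaluates $\mathcal O(\sqrt N)$ sample gradients per iteration. The bounds are dimension-free and assume no similarity between local data sets. Matching lower bounds show that the transition occurs at exactly two copies: a storage factor bounded below two gains only a constant over a partition, and any fixed number of further copies gains only a constant over two.

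## I. Introduction

Constrained finite sums are often too large for one machine, so their terms are allocated to a network of agents. When projection onto the constraint set is costly, the agents can use Frank-Wolfe (FW) updates, which need only linear minimization. The resulting methods consume sample gradients, linear minimizations and messages.

Wai et al. [2] combined FW updates with gradient tracking. Jiang, Zeng, Xie, Sun and Chen [1] added the SPIDER estimator [3] and obtained the DstoFW algorithm. On non-convex problems with $n$ samples per agent, DstoFW uses $\mathcal O(n^{2/3}\epsilon^{-2})$ gradients per agent. Its authors observe that this can exceed the cost of the centralized SPIDER-FW method [4], and they suggest spreading the data over more agents. This suggestion makes the allocation a design variable. It also has a price, since every link is active in every iteration.

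The gradient cost is by now well understood. For $N$ samples, variance-reduced FW methods need about $\sqrt N\epsilon^{-1}$ gradients in the convex case and $\sqrt N\epsilon^{-2}$ in the non-convex case [4], [5]. For unconstrained problems, the latter order is attainable over a network [6] and is optimal, even when every sample loss is smooth [7]. The message cost, however, grows with the number $m$ of agents. Gossip methods use all links, and random-walk methods pay for a hitting time [8]. A coordinator that runs SPIDER-FW on the $m$ local objectives contacts about $\sqrt m$ agents per iteration. We know of no better dependence on $m$ under smoothness alone.

These methods store each sample once. Redundant storage has been studied for other purposes. Gradient coding uses it to tolerate missing workers [9], [10], and [11] uses it to reduce the drift of local updates. In [12], machines hold extra samples that are consumed as fresh randomness, so storage grows with the number of steps. A different approach assumes that the local Hessians are similar, as happens for randomly distributed quadratic losses [13]. To our knowledge, the following question has not been asked.

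*Can a constant factor of extra storage remove the network size from the message cost, for arbitrary smooth losses?*

It can, and the required factor is exactly two. This paper makes three contributions.

1. We introduce a crossed sampling rule. The samples form a table that is stored once by rows and once by columns. From $t$ rows and $t$ columns, the rule estimates the table mean with variance $\mathcal O(1/t^2)$, whereas ordinary agent sampling gives $\mathcal O(1/t)$.
2. We build on this rule a projection-free algorithm, DupFW. It converges at the rates $\mathcal O(1/K)$ and $\mathcal O(1/\sqrt K)$ for convex and non-convex objectives, with constants independent of $N$, $m$ and the dimension. An iteration uses one linear minimization, $\mathcal O(\sqrt N)$ gradients and $\mathcal O(1+\sqrt N/n)$ agents.
3. We prove lower bounds for randomized protocols with overlapping data and messages of any length. On complete networks they determine the non-convex message complexity, up to constants, on both sides of the two-copy threshold.

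Several tools come from earlier work. The cancellation behind crossed sampling is that of Hoeffding's decomposition [14], and similar signed combinations appear in blending interpolation [15] and multi-index Monte Carlo [16]. Variance reduction on nested time scales is due to [17]. Lemma 4.3 is a discrete Littlewood-Paley inequality. The lower bound uses the zero-chain method [18] and the information-flow viewpoint of [19]. Its one-copy case is a message-passing counterpart of the oracle bounds in [3], [7].

Section II describes the problem and the algorithm. Section III states the results and Section IV proves them. Section V treats specific networks and Section VI concludes. Two proofs are deferred to the appendix.

### A. Mathematical notations & multi-agent graphs

We write $[N]=\{1,\dots,N\}$ and use the Euclidean norm $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. The agents are the $m$ nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Distances, closed balls and the diameter $\operatorname{diam}(\mathcal G)$ refer to shortest paths. A *message* is one transmission over one edge.

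## II. Problem description and algorithm design

Consider the problem
$$
\min_{x\in\Omega}F(x),\qquad F(x)=\frac1N\sum_{j=1}^N f_j(x),\tag{1}
$$
where $\Omega\subset\mathbb R^d$ is compact and convex. An *allocation of capacity $n$* gives each agent at most $n$ samples and stores every sample at least once. It does not change during the run. An agent can evaluate only the functions that it stores. When the allocation is a partition into equal parts, (1) is the problem of [1] with equal local sizes.

For the algorithm we assume that $Q\triangleq\sqrt N=2^\ell$ with an integer $\ell\ge1$, and that $n\le N$ is a power of two. In general, one can round $n$ down and add zero functions. This changes the scale of $F$, the number of agents and all bounds by constant factors. Put
$$
s=\min\{n,Q\},\qquad \kappa=Q/s=\max\{1,\sqrt N/n\}.
$$
One agent serves as coordinator and holds the iterates $x^k$. We set $x^k=x^0$ for $k<0$. The algorithm has the following parts.

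*Data allocation step.* Arrange the samples, in any order, in $\kappa^2$ tables of size $s\times s$. Use $m=2N/n$ agents. Half of them store the rows, $n/s$ rows each. The other half store the columns in the same way.

*Crossed sampling step.* Let $B$ be an array that assigns a vector to every sample. Within a table, write $B(\alpha,\beta)$ for the entry in row $\alpha$ and column $\beta$. A *crossed probe* of $B$ on row $\alpha$ and column $\beta$ is
$$
X=B(\alpha,\beta')+B(\alpha',\beta)-B(\alpha,\beta),\tag{2}
$$
where $\alpha',\beta'$ are uniform in $[s]$. A *plain probe* is $B(j)$ with $j$ uniform in $[N]$. The indices $\alpha',\beta',j$ are *private*, meaning that they are drawn anew for every probe.

Iteration $k$ visits the $\kappa$ tables whose numbers are congruent to $k$ modulo $\kappa$. In each of them it draws one uniform row and one uniform column. All draws and private indices are independent, and the agents know them in advance through shared randomness.

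*Variance reduction step.* For a level $l\in\{0,\dots,\ell\}$ we write $q=2^l$. Block $(l,b)$ consists of iterations $bq,\dots,bq+q-1$. For $l<\ell$ and $b\ge1$, this block estimates the mean $\bar B_{l,b}$ of the second differences
$$
B_{l,b}(j)=\nabla f_j(x^{bq})-2\nabla f_j(x^{(b-1)q})+\nabla f_j(x^{(b-2)q}).\tag{3}
$$
The estimate $\hat B_{l,b}$ is the average of $q^2$ probes, chosen as follows.

- If $q<\kappa$, each iteration of the block takes $q$ plain probes.
- If $q\ge\kappa$, the block visits every table $q/\kappa$ times. Within each table, every row draw of the block is paired with every column draw of the block. This gives $\kappa^2(q/\kappa)^2=q^2$ crossed probes.

When a row is drawn, its holder computes the first and third terms of (2) for all probes that involve this draw. When a column is drawn, its holder computes the second terms. Each returns one sum per level, so the same two contacts serve all levels. For $b\le0$ we have $B_{l,b}=0$ and set $\hat B_{l,b}=0$.

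At the top level, block $(\ell,b)$ computes $\nabla F(x^{bQ})$ exactly. It sweeps through the $\kappa Q$ rows, taking $\kappa$ rows per iteration.

*Gradient prediction step.* The last block of level $l$ completed by the end of iteration $k$ has index $b_l=\lfloor(k+1)/q\rfloor-1$. Define the linear extrapolation
$$
P_{l,b}(k)=\nabla F(x^{bq})+(k/q-b)\big[\nabla F(x^{bq})-\nabla F(x^{(b-1)q})\big].
$$
The coordinator knows $P_{\ell,b_\ell}(k)$ and corrects it with the lower levels:
$$
d^k=P_{\ell,b_\ell}(k)+\sum_{l=0}^{\ell-1}\ \sum_{b=2b_{l+1}}^{b_l}w_{l,b}\,\hat B_{l,b},\qquad
w_{l,b}=\begin{cases}\frac12(k/q-b),&b=2b_{l+1},\\ k/q-b+1,&b>2b_{l+1}.\end{cases}\tag{4}
$$
We say that the blocks in this double sum are *used at iteration $k$*.

*Frank-Wolfe step.* With a preset step size $\gamma_k\in[0,1]$, the coordinator computes
$$
u^k\in\operatorname*{argmin}_{u\in\Omega}\langle d^k,u\rangle,\qquad x^{k+1}=x^k+\gamma_k(u^k-x^k).\tag{5}
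$$

> **Algorithm 1: Frank-Wolfe with duplicated data (DupFW)**
>
> **Input:** $x^0\in\Omega$, horizon $K$, step sizes $\gamma_k$.
>
> Compute $\nabla F(x^0)$ over a spanning tree. Then, for $k=0,\dots,K-1$:
>
> 1. Contact the holders of the drawn rows, the drawn columns, the swept rows and the plain probes. Send them the iterates needed by the current blocks.
> 2. Add their replies to the running sums of these blocks.
> 3. Form $d^k$ by (4) and $x^{k+1}$ by (5).

**Remark 2.1.** The negative sign in (2) is essential. Take $B(\alpha,\beta)=(\mathbf e_\alpha,\mathbf e_\beta)\in\mathbb R^{2s}$, where $\mathbf e_\alpha$ is a standard basis vector. Select $t\le s/4$ rows and $t$ columns. Their indicator vector has norm $\sqrt{2t}$. Its inner product is at least $1$ with every entry in the selected lines, and at most $1/2$ with the table mean. Hence every convex combination of these entries has error at least $1/\sqrt{8t}$. In contrast, the $t^2$ crossed probes on $t$ random rows and columns are pairwise uncorrelated, so their average has error $\mathcal O(1/t)$.

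**Remark 2.2.** A gradient moves by $\mathcal O(q\gamma)$ in $q$ steps of size $\gamma$, and crossed sampling divides this by $q$. With first differences in (3), every level could therefore contribute a variance of order $\gamma^2$. With second differences, all levels together contribute this amount on average over time.

## III. Convergence results

**Assumption 3.1.** The set $\Omega$ has diameter at most $D$. Every $\nabla f_j$ is $L$-Lipschitz on $\Omega$, and $F(x^0)-F^*\le\Delta$, where $F^*=\min_\Omega F$.

The first result bounds the gradient error $e^k=d^k-\nabla F(x^k)$.

**Theorem 3.1.** Under Assumption 3.1, for all preset step sizes and all $K\ge1$,
$$
\sum_{k=0}^{K-1}\mathbb E\|e^k\|^2\le CL^2D^2\sum_{k=0}^{K-1}\gamma_k^2.\tag{6}
$$
If $\gamma_k=2/(k+2)$, then for every integer $J\ge1$,
$$
\sum_{k=J}^{2J-1}\mathbb E\|e^k\|^2\le CL^2D^2/J.\tag{7}
$$

These errors are small enough to preserve the rates of the exact FW method [20], [21].

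**Theorem 3.2.** Let Assumption 3.1 hold, let $F$ be convex and set $\gamma_k=2/(k+2)$. Then, for all $K\ge1$,
$$
\mathbb E[F(x^K)]-F^*\le CLD^2/K.
$$

For non-convex objectives we use the FW gap $g(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle$.

**Theorem 3.3.** Let Assumption 3.1 hold, let $K\ge\Delta/(LD^2)$ and set $\gamma_k=\sqrt{\Delta/(LD^2K)}$. Then
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E[g(x^k)]\le C\sqrt{L\Delta D^2/K}.
$$

An output $\hat x$ is *$\epsilon$-accurate* if $\mathbb E[F(\hat x)]-F^*\le\epsilon$ in the convex case, or $\mathbb E[g(\hat x)]\le\epsilon$ in the non-convex case. An incremental first-order oracle (IFO) call returns $(f_j(x),\nabla f_j(x))$. A linear oracle (LO) call minimizes a linear function over $\Omega$. Write
$$
K_\epsilon=L\Delta D^2/\epsilon^2.
$$

**Corollary 3.1.** The initialization of DupFW uses $N$ IFO calls and $2(m-1)$ messages. Each iteration then uses one LO call and at most $10\sqrt N$ IFO calls, and it contacts at most $4\kappa-1$ agents. It therefore sends at most $8\kappa\operatorname{diam}(\mathcal G)$ messages, each containing $\mathcal O(\log N)$ vectors. For $\epsilon\le LD^2$, an $\epsilon$-accurate solution takes $\mathcal O(LD^2/\epsilon)$ iterations in the convex case and $\mathcal O(1+K_\epsilon)$ iterations in the non-convex case.

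**Table I.** Orders of the total non-convex costs on a network of bounded diameter. Start-up costs, and the network-dependent constants of [1], are omitted.

| Algorithm | Copies | IFO | LO | Messages |
|---|---|---|---|---|
| DstoFW [1] | 1 | $mn^{2/3}\epsilon^{-2}$ | $m\epsilon^{-2}$ | $\lvert\mathcal E\rvert\epsilon^{-2}$ |
| SPIDER-FW [4] over samples | 1 | $\sqrt N\epsilon^{-2}$ | $\epsilon^{-2}$ | $\min\{m,\sqrt N\}\epsilon^{-2}$ |
| SPIDER-FW [4] over agents | 1 | $n\sqrt m\,\epsilon^{-2}$ | $\epsilon^{-2}$ | $\sqrt m\,\epsilon^{-2}$ |
| **DupFW** | 2 | $\sqrt N\epsilon^{-2}$ | $\epsilon^{-2}$ | $(1+\sqrt{m/n})\,\epsilon^{-2}$ |

We next define the class of methods covered by the lower bounds. A *protocol* executes a sequence of events of three kinds:

- an agent makes an IFO call to a stored sample at a point of $\Omega$;
- an agent sends a message of any length to a neighbor;
- in the last event, an agent outputs a point of $\Omega$.

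The *schedule* records the kind of each event, the acting agent, and the sample or neighbor involved. It may be chosen adaptively in any way. Query points, messages and the output are measurable functions of shared randomness, the schedule so far, and the answers and messages received by the acting agent. All agents know $\Omega$, so LO calls and projections are free. We require only that the number of events have some finite bound that does not depend on $d$, $\Omega$ or the functions.

Fix a graph, an allocation and $L,D,\Delta$. Let $\mathsf M_\epsilon$ be the infimum of the worst-case expected number of messages, over protocols that achieve $\mathbb E[g(\hat x)]\le\epsilon$ on every instance satisfying Assumption 3.1.

**Theorem 3.4.** Let $0<\Delta\le LD^2$. For every connected graph, every allocation of capacity $n$ and all sufficiently small $\epsilon$, the following statements hold.

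1. If at least $\theta N\ge8n$ samples are stored only once, then $\mathsf M_\epsilon\ge c\,\theta^{3/2}\sqrt{N/n}\;K_\epsilon$.
2. If $n\le N/4$, then $\mathsf M_\epsilon\ge c\,(\sqrt N/n)K_\epsilon$, whatever the number of copies.
3. Suppose that no sample has more than $r$ copies, and that for some $\rho>0$ every ball of radius $\rho$ contains at most $N/(4rn)$ agents. Then $\mathsf M_\epsilon\ge c_r(1+\rho/\ln m)K_\epsilon$, where $c_r>0$ depends only on $r$.

Together, the upper and lower bounds answer the question of Section I.

**Corollary 3.2.** Fix $\theta\in(0,1]$ and an integer $r\ge2$. Consider a complete network with at least $2N/n$ agents. Let $n\le N\min\{\theta/8,1/(4r)\}$ and $0<\Delta\le LD^2$. For all sufficiently small $\epsilon$, the best allocation of capacity $n$ has
$$
\mathsf M_\epsilon=\begin{cases}
\Theta\big(\sqrt{N/n}\;K_\epsilon\big),&\text{if the total storage is limited to }(2-\theta)N,\\[2pt]
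\Theta\big((1+\sqrt N/n)K_\epsilon\big),&\text{if up to }r\text{ copies of each sample are allowed}.
\end{cases}
$$
The implied constants depend only on $\theta$ and $r$. DupFW attains the second order with two copies.

**Remark 3.1.** The allocation is fixed before the worst-case functions are chosen, and the hard instances are high-dimensional. Theorem 3.4 therefore does not cover a random partition that is independent of the functions, or data satisfying a similarity assumption. The upper bounds need neither of these. We do not claim optimality in the convex case.

## IV. Theoretical analysis

### A. Gradient estimation analysis

We first check that (4) is exact when the block estimates are exact.

**Lemma 4.1.** If every $\hat B_{l,b}$ in (4) is replaced by $\bar B_{l,b}$, the right-hand side equals $\nabla F(x^k)$. At most three blocks of each level are used at iteration $k$, and they satisfy
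$$
0\le k/q-b<4,\qquad 0\le w_{l,b}\le4.\tag{8}
$$

*Proof.* The definition of $b_l$ gives $b_l\in\{2b_{l+1}+1,\,2b_{l+1}+2\}$, $b_l\le k/q$ and $2b_{l+1}>k/q-4$. This proves the count and (8).

The affine functions $P_{l,b}$ and $P_{l,b-1}$ agree at time $(b-1)q$, and their slopes differ by $\bar B_{l,b}/q$. The functions $P_{l,2b}$ and $P_{l+1,b}$ agree at time $2bq$, and their slopes differ by $\bar B_{l,2b}/(2q)$. Thus
$$
P_{l,b}(k)-P_{l,b-1}(k)=(k/q-b+1)\bar B_{l,b},\qquad
P_{l,2b}(k)-P_{l+1,b}(k)=\tfrac12(k/q-2b)\bar B_{l,2b}.
$$
The inner sum in (4) therefore becomes $P_{l,b_l}(k)-P_{l+1,b_{l+1}}(k)$. The outer sum telescopes, and $P_{0,b_0}(k)=\nabla F(x^k)$ because $b_0=k$. ∎

Equip the random arrays with the Hilbert norm $\|B\|_*^2=\mathbb E\frac1N\sum_j\|B(j)\|^2$. Put
$$
\sigma_{l,b}=\|B_{l,b}\|_*,\qquad \xi_{l,b}=\hat B_{l,b}-\bar B_{l,b}.
$$
Different levels share their draws, and the iterates depend on these draws. The next lemma shows that the block errors are nevertheless almost orthogonal.

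**Lemma 4.2.** For any two blocks with levels $l,l'<\ell$,
$$
\big|\mathbb E\langle\xi_{l,b},\xi_{l',b'}\rangle\big|\le9\cdot2^{-|l-l'|}\,\frac{\sigma_{l,b}}{2^l}\,\frac{\sigma_{l',b'}}{2^{l'}}.\tag{9}
$$

*Proof.* We may assume $b,b'\ge1$. First fix an array $B$ and a table $p$, with table mean $\bar B^p$. Given $\alpha$, the first and third terms of (2) have the same mean, and the second has mean $\bar B^p$. The symmetric statement holds given $\beta$. Hence the centered probe $\zeta=X-\bar B^p$ satisfies
$$
\mathbb E[\zeta\mid\alpha]=\mathbb E[\zeta\mid\beta]=0,\qquad
\mathbb E\|\zeta\|^2\le\mathbb E\|X\|^2\le\frac9{s^2}\sum_{\alpha,\beta}\|B(\alpha,\beta)\|^2.\tag{10}
$$
Center a plain probe by the mean over all samples. A block with crossed probes has equally many in every table. So in both cases $\xi_{l,b}$ is the average of the centered probes of its block.

Let $\mathcal F_k$ be generated by the row and column draws of iterations before $k$, and by the private indices of blocks that end before iteration $k$. Since (4) uses only completed blocks, $x^k$ is $\mathcal F_k$-measurable. Thus $B_{l,b}$ is $\mathcal F_{bq}$-measurable, while all indices of the probes in block $(l,b)$ are independent of $\mathcal F_{bq}$.

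Take two distinct probes and condition on $\mathcal F_k$, where $k$ is the later of their blocks' starting times. Both arrays are now fixed, and the indices of the probe whose block starts at $k$ are still independent and uniform. Unless the probes share both their row draw and their column draw, they share at most one of these indices. By (10), or by the centering of a plain probe, their centered versions are then orthogonal in expectation. Here draws are distinguished as random variables, even if their values coincide.

Let $q=2^l\le q'=2^{l'}$. If $q<\kappa$, the left side of (9) vanishes unless the two blocks coincide, and in that case it is at most $\sigma_{l,b}^2/q^2$.

If $q\ge\kappa$, each probe of the first block has at most one non-orthogonal partner in the second, and that partner lies in the same table. Let $\sigma_p^2$ and $\sigma_p'^2$ be the expected mean squares of the two arrays on table $p$. By (10) and the Cauchy-Schwarz inequality,
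$$
\big|\mathbb E\langle\xi_{l,b},\xi_{l',b'}\rangle\big|
\le\frac1{q^2q'^2}\sum_{p=1}^{\kappa^2}\frac{q^2}{\kappa^2}\,9\sigma_p\sigma'_p
\le\frac{9\sigma_{l,b}\sigma_{l',b'}}{q'^2}.
$$
This is (9). ∎

The last ingredient says that a path of bounded speed cannot bend substantially at all time scales at once.

**Lemma 4.3.** Let $(G(k))_{k\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. For $q=2^l$, put $B_{l,b}=G(bq)-2G((b-1)q)+G((b-2)q)$. Then
$$
\sum_{l\ge0}\sum_{b\in\mathbb Z}2^{-l}\|B_{l,b}\|^2\le32\sum_{k\in\mathbb Z}\|G(k+1)-G(k)\|^2.
$$

*Proof.* See Section VII-A. ∎

**Proof of Theorem 3.1.** By Lemma 4.1, $e^k=\sum w_{l,b}\xi_{l,b}$, summed over the blocks used at iteration $k$. Expand the square and apply (8) and (9). There are at most three blocks per level, and $\sum_{l'}2^{-|l-l'|}\le3$. The arithmetic-geometric mean inequality therefore gives
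$$
\mathbb E\|e^k\|^2\le C\sum_{(l,b)\text{ used at }k}4^{-l}\sigma_{l,b}^2.\tag{11}
$$
By (8), a block is used in at most $4q$ iterations. When (11) is summed over $k$, each block thus contributes at most $C2^{-l}\sigma_{l,b}^2$.

Let $G(k)=(\nabla f_j(x^k))_{j\in[N]}$, so that $\|G(k+1)-G(k)\|_*\le LD\gamma_k$. Blocks used before iteration $K$ involve only iterates before $K$. Applying Lemma 4.3 to $G$, held constant after time $K$, proves (6).

For (7), let $J\le k<2J$. By (8), a used block with $q\le J/12$ involves only times in $(J/2,2J)$. Hold $G$ constant before the first and after the last integer in this interval. At most $2J$ increments remain, each of norm at most $4LD/J$. By Lemma 4.3, these levels contribute at most $CL^2D^2/J$ to the sum of (11).

For $q>J/12$, use $\sigma_{l,b}\le2LD$. These levels contribute at most $CL^2D^2/J^2$ in each of the $J$ iterations. This proves (7). ∎

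### B. Convergence rate analysis

Let $\tilde u^k$ attain the maximum in $g(x^k)$. By (5), $\langle d^k,u^k-\tilde u^k\rangle\le0$, so $\langle\nabla F(x^k),u^k-\tilde u^k\rangle\le D\|e^k\|$. Smoothness then yields
$$
F(x^{k+1})\le F(x^k)-\gamma_kg(x^k)+\gamma_kD\|e^k\|+\tfrac12LD^2\gamma_k^2.\tag{12}
$$

**Proof of Theorem 3.2.** Put $a_k=\mathbb E[F(x^k)]-F^*$. Convexity gives $g(x^k)\ge F(x^k)-F^*$. Multiplying (12) by $(k+1)(k+2)$, we obtain
$$
(k+1)(k+2)a_{k+1}\le k(k+1)a_k+2(k+1)D\,\mathbb E\|e^k\|+2LD^2.
$$
By (7) and the Cauchy-Schwarz inequality, $\sum_{k=J}^{2J-1}(k+1)\mathbb E\|e^k\|\le CJLD$. Sum this over the powers of two $J<K$, and note that $e^0=0$. The result is $\sum_{k<K}(k+1)\mathbb E\|e^k\|\le CKLD$. Telescoping the recursion gives $K(K+1)a_K\le CKLD^2$. ∎

**Proof of Theorem 3.3.** Write $\gamma$ for the constant step size, which is at most one. By (6), $\sum_{k<K}\mathbb E\|e^k\|\le CKLD\gamma$. Summing (12) gives
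$$
\frac1K\sum_{k<K}\mathbb E[g(x^k)]\le\frac{\Delta}{\gamma K}+CLD^2\gamma.
$$
The choice of $\gamma$ completes the proof. ∎

**Proof of Corollary 3.1.** An iteration involves $\kappa$ drawn rows, $\kappa$ drawn columns, $\kappa$ swept rows and $\sum_{2^l<\kappa}2^l=\kappa-1$ plain probes. Each contact consists of a request and a reply along a shortest path. A request holds at most three iterates per level, and a reply holds at most one vector per level.

At a level $l<\ell$, an iteration evaluates at most $3q$ entries of (3), at three IFO calls each. The sweep uses $\kappa s=Q$ calls. The total is at most $9\sum_{l<\ell}2^l+Q\le10Q$. The iteration counts follow from Theorems 3.2 and 3.3, where the non-convex output is a uniformly chosen iterate. ∎

### C. Lower bound analysis

All three parts of Theorem 3.4 follow from one statement.

**Proposition 4.1.** Let $A_1,\dots,A_P$, $P\ge2$, be disjoint sets of at least $\omega N>0$ samples each. Suppose that every connected subgraph whose agents store samples from more than $P/2$ of these sets has at least $\Lambda$ edges. If $\Delta\le LD^2$ and $K_\epsilon\ge C/(\omega^2P)$, then
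$$
\mathsf M_\epsilon\ge c\,\Lambda\,\omega\sqrt P\,K_\epsilon.
$$

*Proof.* See Section VII-B. ∎

**Proof of Theorem 3.4.** (1) Go through the agents in any order. Add all single-copy samples of the current agent to the current set, and close the set once it has at least $n$ elements. Every closed set has fewer than $2n$ elements, and fewer than $n$ single-copy samples are left over. We obtain $P\ge\theta N/(4n)\ge2$ sets, with $\omega=n/N$. Each agent meets at most one set, so we may take $\Lambda=\lfloor P/2\rfloor\ge P/3$. Proposition 4.1 gives the claim.

(2) Take the $N$ singletons, with $\omega=1/N$. A connected subgraph storing more than $N/2$ samples has more than $N/(2n)$ agents. It therefore has at least $\Lambda=N/(4n)$ edges.

(3) We use the following result [22, Lemma 3.1]. For each $\rho>0$, an $m$-point metric space has a random partition into parts of diameter at most $\rho$ such that any given ball of radius $t\le\rho/8$ lies within one part with probability at least $m^{-16t/\rho}$.

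Take $t=\rho/(128r\ln m)$, and call an agent *padded* if its ball of radius $t$ lies within one part. Each agent fails to be padded with probability at most $1/(8r)$. Color the parts red or blue, independently and uniformly. Let $A_1$ consist of the samples all of whose holders are padded and red. Define $A_2$ in the same way with blue.

Choose two samples independently and uniformly. The agents within distance $\rho$ of a holder of the first sample store at most $N/4$ samples. So, with probability at least $3/4$, no part contains holders of both samples. With probability at least $3/4$, all their holders are padded. It follows that
$$
\mathbb E\big[|A_1||A_2|\big]\ge\tfrac12\,4^{-r}N^2.
$$
For some outcome, both sets have at least $4^{-r}N/2$ elements. A holder of a sample in $A_1$ and a holder of a sample in $A_2$ are distinct agents at distance greater than $t$. Apply Proposition 4.1 with $P=2$ and $\Lambda=\max\{1,t\}$. ∎

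**Proof of Corollary 3.2.** If the total storage is at most $(2-\theta)N$, then at least $\theta N$ samples have one copy, and part (1) of Theorem 3.4 applies. For the matching upper bound, partition the data and treat each local average as one sample, adding zero functions if necessary. Run Algorithm 1 with $s=1$. Each row then coincides with its column, so no second copy is needed, and $\kappa=\mathcal O(\sqrt{N/n})$.

With up to $r$ copies, the lower bound follows from part (2) and from part (3) with $\rho=1/2$. The upper bound is Corollary 3.1. For small $\epsilon$, the initialization cost is absorbed in both cases. ∎

## V. Examples

This section evaluates the bounds on standard networks; no numerical experiments are reported. Let $n\ge\sqrt N$ and $m=2N/n\ge16$, so that $\kappa=1$.

Suppose that $\mathcal G$ is vertex-transitive, and put $\rho=\operatorname{diam}(\mathcal G)/60$. If $\rho<1$, balls of radius $\rho$ are singletons. Otherwise, a shortest path of length $\operatorname{diam}(\mathcal G)$ contains 16 points whose balls of radius $\rho$ are disjoint. In either case such a ball contains at most $m/16=N/(8n)$ agents. Part (3) of Theorem 3.4 then shows that DupFW is within a factor $\mathcal O(\log m)$ of the best protocol on the best two-copy allocation.

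**Table II.** Orders of the number of messages, divided by $K_\epsilon$.

| Network | One copy, lower bound | Two copies, DupFW | Two copies, lower bound |
|---|---|---|---|
| Complete graph or star | $\sqrt m$ | $1$ | $1$ |
| Hypercube | $\sqrt m$ | $\log m$ | $1$ |
| Three-dimensional torus | $\sqrt m$ | $m^{1/3}$ | $m^{1/3}/\log m$ |
| Ring | $m/\log m$ | $m$ | $m/\log m$ |

Duplication gives a polynomial gain whenever the diameter is polynomially smaller than $\sqrt m$. This remains true if each transmitted vector is counted separately, as long as $N$ is polynomial in $m$. On a ring, a full gradient already costs only $\mathcal O(m)$ messages, so the gain is at most logarithmic.

## VI. Conclusion

With partitioned data, spreading a non-convex finite sum over more agents raises the message cost like the square root of their number. Storing the data once by rows and once by columns removes this growth on networks of bounded diameter, provided each agent holds at least $\sqrt N$ samples. The gradient and linear-oracle costs remain those of centralized variance reduction, and no storage factor bounded below two has the same effect.

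DupFW requires a coordinator, routing, and data that may be copied once before the run. It remains open whether a gossip method can achieve the same saving, whether each message can be shortened to a constant number of vectors, and what the optimal cost is for convex objectives.

## VII. Appendix

### A. Proof of Lemma 4.3

Let $\delta_{l,b}=G(bq)-G((b-1)q)$, and define
$$
W_l=2^{-l}\sum_b\|\delta_{l,b}\|^2,\qquad H_l=2^{-l}\sum_b\|B_{l,2b}\|^2,\qquad E_l=2^{-l}\sum_b\|B_{l,b}\|^2.
$$
The sum and the difference of $\delta_{l,2b}$ and $\delta_{l,2b-1}$ are $\delta_{l+1,b}$ and $B_{l,2b}$. The parallelogram law gives $W_l=W_{l+1}+H_l/2$. Hence $\sum_lH_l\le2W_0$ and $E_l\le4W_l\le4W_0$.

To control the odd indices, use the identity
$$
B_{l+1,b}=B_{l,2b}+2B_{l,2b-1}+B_{l,2b-2}.
$$
Together with $\|v+v'\|^2\le\frac32\|v\|^2+3\|v'\|^2$, it gives
$$
\|B_{l,2b-1}\|^2\le\tfrac38\|B_{l+1,b}\|^2+\tfrac32\big(\|B_{l,2b}\|^2+\|B_{l,2b-2}\|^2\big).
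$$
Summing over $b$ yields $E_l\le\frac34E_{l+1}+4H_l$. Since $E_l$ is bounded, iteration gives $E_l\le4\sum_{i\ge0}(3/4)^iH_{l+i}$. Therefore $\sum_lE_l\le16\sum_lH_l\le32W_0$. ∎

### B. Proof of Proposition 4.1

We construct a chain of $T$ stages. Passing a stage requires hidden coordinates from more than half of the sets $A_a$. A separate variable records each passed stage at a small cost in norm, which keeps the chain inside a bounded domain. Put $\mu=1/(\omega\sqrt P)$. Since $\omega P\le1$, we have $\mu\ge\sqrt P$.

**1) The functions.** Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. Set
$$
\phi(v)=\int_0^v\big(1-h(v')\big)\,dv',\qquad \Gamma(v)=\int_0^vh(2v')\big(1-h(v'-1)\big)\,dv'.
$$
Then $\phi(v)=v$ on $[0,1]$, and $\phi$ is constant on $[2,\infty)$. Also $\Gamma'\ge0$, with $\Gamma'=1$ on $[1,2]$ and $\Gamma'=0$ outside $(1/2,3)$.

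The variables are $z_{t,a}\ge0$ and $y_t\ge0$, for $t\in[T]$ and $a\in[P]$. Define
$$
U_t=\frac1P\sum_a\phi(\sqrt P\,z_{t,a}),\qquad V_t=\frac1P\sum_ah(2\sqrt P\,z_{t,a}),
$$
$$
\chi_t=h(8V_t-3),\qquad \psi_t=h(8V_t-4),\qquad Y_t=h(y_t),
$$
with $\psi_0=Y_0=1$ and $U_0=Y_{T+1}=0$. These functions are nondecreasing in every coordinate. On the nonnegative orthant, their values, gradient norms and Hessian norms are bounded by an absolute constant. Indeed, $U_t$ and $V_t$ have partial derivatives of size $\mathcal O(P^{-1/2})$ and bounded diagonal Hessians.

If $V_t\le3/4$, then at least $P/4$ coordinates satisfy $\sqrt Pz_{t,a}<1$. Thus
$$
V_t\le3/4\quad\Longrightarrow\quad\|\nabla U_t\|\ge1/2.\tag{13}
$$
Choose an absolute constant $\nu\in(0,1/4]$ such that $\nu\|\nabla\chi_t\|\le1/4$ everywhere. Let
$$
\Phi=-\sum_{t=1}^T\Big\{C_0\Gamma(y_t)+(1-Y_t)\big[\psi_{t-1}U_t+Y_{t-1}U_{t-1}+\nu(y_t-1)(\chi_t+Y_{t+1})\big]\Big\}.
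$$
Choose the absolute constant $C_0$ so large that $\partial_{y_t}\Phi\le-1$ whenever $y_t\in[1,2]$. To sample $j$ assign the function
$$
\Phi_j=\Phi+\sum_{a=1}^P\Big(1-\frac N{|A_a|}\mathbf 1_{\{j\in A_a\}}\Big)\Psi_a,\qquad
\Psi_a=\frac1{\sqrt P}\sum_{t=1}^T\psi_{t-1}\,\phi(z_{t,a}).
$$
The average of the $\Phi_j$ is $\Phi$.

Each summand of $\Phi$ is bounded together with its first two derivatives, and it involves only three consecutive stages. Hence $|\Phi|\le CT$ and $\|\nabla^2\Phi\|\le C$. In the same way, $\|\nabla^2\Psi_a\|\le C/\sqrt P$. So $\Phi_j-\Phi$ depends only on $z$ and has Hessian norm at most $C(\sqrt P+\mu)\le2C\mu$.

**2) The gap is large before the last stage.** Consider the domain
$$
\{z\ge0:\|z\|\le R\}\times\{y\ge0:\|y\|\le R\sqrt\mu\},\qquad T\le\mu R^2/36,\tag{14}
$$
where $R$ exceeds a large absolute constant. We claim that the FW gap of $\Phi$ is at least $\nu R/2$ whenever $y_T<1$.

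The gap is the sum of the nonnegative gaps of the two factors. For a factor of radius $R'$ with variable $v$, the gap equals $\langle\nabla_v\Phi,v\rangle+R'\|(\nabla_v\Phi)_-\|$, where $(\cdot)_-$ is the coordinatewise negative part.

For $y_t<1$ we have
$$
\partial_{y_t}\Phi=-C_0\Gamma'(y_t)-\nu(\chi_t+Y_{t+1}),\tag{15}
$$
and for $y_t>2$ we have $\partial_{y_t}\Phi=-C_0\Gamma'(y_t)$. So every $\partial_{y_t}\Phi$ is nonpositive, and it vanishes if $y_t\ge3$. If one of these derivatives is at most $-\nu$, the gap in $y$ is at least
$$
(R\sqrt\mu-3\sqrt T)\,\|\nabla_y\Phi\|\ge\nu R/2.
$$

Suppose instead that all of them exceed $-\nu$. Then no $y_t$ lies in $[1,2]$. By (15), $y_t<1$ implies $Y_{t+1}=0$ and $V_t<5/8$. Let $\tau$ be the first index with $y_\tau<1$. Then $Y_t=1$ for $t<\tau$. For $t\ge\tau$, we have $y_t<1$, and $\psi_t$ vanishes near the given point. As a function of $z$, therefore, locally
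$$
\Phi=\text{const}-\psi_{\tau-1}U_\tau-U_{\tau-1}+\nu\sum_{t\ge\tau}(1-y_t)\chi_t.
$$
The last sum contributes nonnegatively to $\langle\nabla_z\Phi,z\rangle$. The other terms involve at most two stages, and their partial derivatives vanish where $z_{t,a}\ge2/\sqrt P$. Hence $\langle\nabla_z\Phi,z\rangle\ge-C$.

If $\tau>1$ and $V_{\tau-1}\le3/4$, then (13) applied to stage $\tau-1$ gives $\|(\nabla_z\Phi)_-\|\ge1/2$. Otherwise $\psi_{\tau-1}=1$, and (13) applied to stage $\tau$ gives $\|(\nabla_z\Phi)_-\|\ge1/2-1/4$. The gap in $z$ is thus at least $R/4-C\ge\nu R/2$. This proves the claim.

**3) Hiding the variables.** Call a variable *raised* at a point if it exceeds $\eta=1/(2\sqrt P)$. Say that an IFO call to sample $j$

- *reveals* $y_t$ if $\chi_t>0$ or $Y_{t+1}>0$ at the query point;
- *reveals* $z_{t,a}$ if $Y_t>0$, or if $j\in A_a$ and $\psi_{t-1}>0$.

The function $\Phi_j$ is affine in each single variable on $[0,\eta]$. The coefficient of $y_t$ is $-\nu(\chi_t+Y_{t+1})$, and the coefficient of $z_{t,a}$ is
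$$
\frac1{\sqrt P}\Big[\psi_{t-1}Y_t-\mathbf 1_{\{t<T\}}(1-Y_{t+1})Y_t-\frac N{|A_a|}\mathbf 1_{\{j\in A_a\}}\psi_{t-1}\Big].
$$
Since $h'=0$ wherever $h=0$, the coefficient of an unrevealed variable vanishes together with its gradient. Consequently, if a variable is neither raised nor revealed by a call, the answer is the same as for the function in which that variable is replaced by zero.

Now give each variable its own group of $M$ coordinates, and place it at an independent uniform position in the group. The functions ignore the other coordinates. Define the domain by (14) in the enlarged space. Steps 1 and 2 remain valid.

The *causal past* of an event consists of the earlier calls connected to it by a chronological chain of messages and successive events at the same agent. A *guess* occurs if a query or the output raises a variable that no call in its causal past has revealed. We show that guesses are unlikely for large $M$.

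Fix the shared randomness, a schedule, an event $e$, a variable $v$, and the positions of all other variables. Run the protocol with this schedule imposed, extending its rules arbitrarily to histories that cannot occur. Compare this with the run in which $v$ is replaced by zero in all functions. The comparison run does not depend on the position of $v$.

Suppose that the first guess occurs at $e$ and concerns $v$. No call in the causal past of $e$ reveals $v$. None raises $v$ either, since that would be an earlier guess. By induction, these calls have the same queries and answers in both runs, so the point chosen at $e$ is also the same. In the comparison run, this point has at most $\mu R^2/\eta^2$ coordinates above $\eta$ in the group of $v$. The position of $v$ is one of them with probability at most $\mu R^2/(\eta^2M)$.

The numbers of schedules, events and variables are finite and independent of $M$. Every actual execution agrees with the run in which its own schedule is imposed. By a union bound, for large $M$ the probability of any guess is at most $1/4$.

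**4) Counting messages.** Suppose that no guess occurs and that the output raises $y_T$. Say that an event *opens* stage $t$ if its point raises more than $P/2$ of the variables $z_{t,a}$. Each of the conditions $\chi_t>0$ and $\psi_t>0$ implies that stage $t$ is opened. Since $y_T$ was revealed, some call opens stage $T$. Let $e_t$ be the first event that opens a stage $t'\ge t$, and let $e_0$ be the start of the execution.

Consider the first call that reveals some $y_{t'}$ with $t'\ge t$. None of these variables is raised at that call. Hence $\chi_{t'}>0$ there, and the call does not precede $e_t$. It follows that none of these variables is raised before $e_t$.

Let $t'\ge t$ be a stage opened at $e_t$. Each raised $z_{t',a}$ was revealed by a call in the causal past of $e_t$. At that call $Y_{t'}=0$, so the call was made to a sample in $A_a$ and had $\psi_{t'-1}>0$. If $t>1$, this call opens stage $t'-1$, and so it does not precede $e_{t-1}$.

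The messages sent between $e_{t-1}$ and $e_t$ therefore connect the agent acting at $e_t$ to holders of samples from more than $P/2$ sets. By hypothesis, there are at least $\Lambda$ such messages. These time intervals are disjoint, so the execution sends at least $\Lambda T$ messages.

**5) Scaling.** Use the coordinates $x=\frac D{2R}(z,y/\sqrt\mu)$ and start from $x^0=0$. The domain (14) then has diameter at most $D$. By Step 1, there is an absolute constant $C_1$ such that the functions $f_j=\lambda\Phi_j$ are $L$-smooth in $x$ for
$$
\lambda=\frac{LD^2}{C_1\mu R^2}.
$$
Moreover, $F(0)-F^*\le C_2\lambda T$ for an absolute constant $C_2\ge36C_1$. Choose
$$
R=\frac{\nu LD^2}{8C_1\mu\epsilon},\qquad
T=\Big\lfloor\frac\Delta{C_2\lambda}\Big\rfloor=\Big\lfloor\frac{\nu^2}{64C_1C_2}\,\frac{K_\epsilon}\mu\Big\rfloor.
$$
Then Assumption 3.1 holds. The condition $\Delta\le LD^2$ gives $T\le\mu R^2/36$ and $R\ge c\sqrt{K_\epsilon}/\mu$. The condition $K_\epsilon\ge C\mu^2$ therefore makes $R$ large enough for Step 2, and it gives $T\ge cK_\epsilon/\mu$.

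The FW gap is invariant under invertible linear changes of coordinates. By Step 2, an output that does not raise $y_T$ has gap at least $\lambda\nu R/2=4\epsilon$. For an $\epsilon$-accurate protocol, Markov's inequality bounds the probability of this event by $1/4$. By Steps 3 and 4, the protocol sends at least $\Lambda T$ messages with probability at least $1/2$. Hence, for some placement of the variables, its expected number of messages is at least
$$
\Lambda T/2\ge c\,\Lambda\,\omega\sqrt P\,K_\epsilon.\qquad∎
$$

## References

[1] X. Jiang, X. Zeng, L. Xie, J. Sun, and J. Chen, "Distributed stochastic projection-free solver for constrained optimization," arXiv:2204.10605, 2022.

[2] H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and nonconvex problems," *IEEE Trans. Autom. Control*, 2017.

[3] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

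[4] A. Yurtsever, S. Sra, and V. Cevher, "Conditional gradient methods via stochastic path-integrated differential estimator," *ICML*, 2019.

[5] A. Beznosikov, D. Dobre, and G. Gidel, "Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features," arXiv:2304.11737, 2023.

[6] L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye, "On the complexity of decentralized smooth nonconvex finite-sum optimization," arXiv:2210.13931.

[7] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[8] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[9] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[10] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, 2020.

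[11] F. Haddadpour, M. M. Kamani, M. Mahdavi, and V. Cadambe, "Trading redundancy for communication: Speeding up distributed SGD for non-convex optimization," *ICML*, 2019.

[12] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *J. Mach. Learn. Res.*, 2017.

[13] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[14] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[15] W. J. Gordon, "Blending-function methods of bivariate and multivariate interpolation and approximation," *SIAM J. Numer. Anal.*, 1971.

[16] A.-L. Haji-Ali, F. Nobile, and R. Tempone, "Multi-index Monte Carlo: When sparsity meets sampling," *Numer. Math.*, 2016.

[17] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

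[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[20] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[21] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[22] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, 2007.
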